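\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsmath,latexsym,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{What linear approximation recovers in high-dimensional nonlinear differential equations with weak links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear ordinary differential equations are often fitted to nonlinear systems, and their large coefficients are read as a regulatory network. We study when this reading is correct. Suppose that the first two derivatives of the vector field obey dimension-free bounds and that the least squares criterion is averaged over Gaussian initial values. If every link is weak with a nondegenerate mean slope, and the network has few short cycles, then thresholding the best approximating linear system over a one-parameter family of weight functions recovers the undirected network exactly. Neither the nonlinearity nor the total coupling has to be small, and at bounded degree $O(\log p)$ noisy time courses suffice for $p$ variables. For homogeneous networks with an odd increasing response and random sign couplings, on any regular graph of degree at least $\log p$, we prove that the covariances agree asymptotically with those of an explicit forced linear system. Unless the response is linear, the best approximation is then not a rescaled copy of the network, and for all but finitely many weight functions in the family it contains reversed edges of the same order as the true ones. For one long trajectory of a weakly coupled system with hidden Gaussian inputs, the reversed edges are to first order as large as the true ones.
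\end{abstract}

\section{Introduction}
A collection of $p$ interacting genes, neurons or species is commonly modeled by a system of ordinary differential equations (ODE's)
\begin{equation}\label{eqn:nonlinear}
m'=F(m),\qquad m=(m_1,\ldots,m_p)^T,
\end{equation}
in which variable $j$ regulates variable $i$ when $F_i$ depends on $m_j$. The scientist observes noisy solutions and wants the list of regulations. If $F$ has a known parametric form, one can smooth the data and then match derivatives \cite{varah82}, or estimate the solution and the parameters jointly \cite{ramsay07}. For large $p$ a credible form is rarely available. The usual remedy is to fit
\begin{equation}\label{eqn:linear}
m'=Am
\end{equation}
and to report the large entries of $A$ as edges \cite{lu11,wu19}.

Lian \cite{lian08} treated (\ref{eqn:linear}) explicitly as an approximation, suggested that it is especially appropriate in high dimensions, and took as the target the minimizer $A_0$ of
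\begin{equation}\label{eqn:lsq}
\int_0^1\|m'(t)-Am(t)\|^2w(t)\,dt .
\end{equation}
That paper assumes that $A_0$ is sparse and that the Gram matrix of the solution is not too ill-conditioned. It proves an oracle property for a penalized two-step estimator, and compares the estimated support with known regulations in yeast. The comparison presupposes something that no estimation theory can supply, namely that $A_0$ reflects the network of $F$.

Later theory has mostly avoided this question by enlarging the model. Selection consistency is proved in \cite{chen17} for additive systems and in \cite{dai22} for systems with pairwise interactions. Both assume that the model is correct and impose conditions on Gram matrices of the unknown solution. Identifiability when the truth is linear and sparse is studied in \cite{casolo25}. For linear fits to nonlinear dynamics, \cite{ching17} reports good results in simulations and \cite{weichwald20} offers a heuristic explanation, but we know of no theorem relating $A_0$ to the network when the nonlinearity and the total coupling are both of order one. If the state were Gaussian, Stein's identity would make $A_0$ the mean Jacobian, as in regression under link violation \cite{li89}. A nonlinear flow, however, destroys Gaussianity, and it feeds the omitted part of $F$ back into the regressors.

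In this paper we answer the question for networks whose individual links are weak, although their joint effect may be strong. A typical case has $d$ regulators per variable, each of strength $d^{-1/2}$. We average (\ref{eqn:lsq}) over Gaussian initial values. For a general smooth $F$ with nondegenerate links and few short cycles, we show that the linear fit, scanned over a family of weight functions, identifies the undirected network. The eigenvalue condition on the Gram matrix is proved along the way. For a standard homogeneous model with random couplings, we find the limit of $A_0$ exactly. When the response is nonlinear it generically contains reversed edges, and when neighborhoods overlap little it is far from every matrix as sparse as the network. We also treat one long trajectory of a forced system, where we do need the total coupling to be small.

Several ideas are borrowed. Our entrywise bounds use the conjugation method of Combes and Thomas \cite{combes73}. The graph condition resembles the local separation property of \cite{anandkumar12}, but we do not require their walk-summability. The one-variable limit of the homogeneous model is the mean-field equation of \cite{sompolinsky88}, established for related diffusions in \cite{benarous95}. Cross-covariances of dense stationary networks were computed by the cavity method in \cite{clark23}, and their description by an equivalent linear system was proposed in \cite{shen25}. Theorem \ref{th:equiv} proves such a description on a finite time interval, for sparse as well as dense graphs. Its proof uses polynomial approximation and tree counting in the manner of \cite{bayati15}.

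Section 2 defines the approximation and an estimator of it, and states the results. Section 3 gives two examples, and Section 4 discusses what remains open. All proofs are in Section 5.

\section{Best linear approximation and its asymptotic properties}
\subsection{Approximation and two-step estimation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $DF$ for the Jacobian. For $i\ne j$ the network has an arc $j\to i$ if $\partial_jF_i$ is not identically zero. Two variables are \emph{adjacent} if an arc joins them in either direction, and the resulting undirected graph is the \emph{skeleton}. Let $\kappa_\ell(i,j)$ be the number of self-avoiding paths in the skeleton that join $i$ and $j$ and have at most $\ell$ edges.

One autonomous trajectory on $[0,1]$ is a poor basis for a high-dimensional theory. If $m'=Am$ with $\|A\|\le L$, a unit vector $v$ orthogonal to $m(0),\ldots,A^{p-2}m(0)$ satisfies $|v^Tm(t)|\le\|m(0)\|e^LL^{p-1}/(p-1)!$, so the Gram matrix is essentially singular. Except in Theorem \ref{th:single}, we therefore consider repeated experiments with random initial values.

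Given a probability density $w$ on $[0,1]$, let $w_\theta$ be the density proportional to $e^{-\theta t}w(t)$. The best approximating matrix is
\begin{equation}\label{eqn:minA}
A(\theta)=\arg\min_A\,\min_{v(\cdot)}\int_0^1E\|m'(t)-Am(t)-v(t)\|^2w_\theta(t)\,dt=M_\theta Q_\theta^{-1},
\end{equation}
where
\begin{equation*}
M_\theta=\int_0^1\Cov(m'(t),m(t))w_\theta(t)\,dt,\qquad Q_\theta=\int_0^1\Cov(m(t),m(t))w_\theta(t)\,dt .
\end{equation*}
The function $v$ removes the trend common to all experiments. If $F$ is odd and $m(0)$ is symmetric, it vanishes and $A(0)$ minimizes the expectation of (\ref{eqn:lsq}).

Suppose that $N$ independent solutions are observed at the times $t_l=l/n$, $0\le l\le n$, with independent $N(0,\sigma^2)$ errors in each coordinate. Let $\hat C_{k,l}$ be the sample cross-covariance matrix of the observations at $t_k$ and $t_l$. In the first step we compute
\begin{equation}\label{eqn:raw}
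\frac12\sum_{l=1}^{n-1}w_\theta(t_l)(\hat C_{l+1,l}-\hat C_{l-1,l}),\qquad \frac1n\sum_{l=1}^{n-1}w_\theta(t_l)\hat C_{l+1,l},
\end{equation}
and, as in \cite{bickel08}, set to zero all entries of modulus at most $2\lambda$. This gives $\hat M_\theta$ and $\hat Q_\theta$. In the second step we put $\hat A(\theta)=\hat M_\theta\hat Q_\theta^{-1}$, or zero if the inverse does not exist.

\subsection{Asymptotic properties}
The results for general systems use the following conditions.
\begin{enumerate}
\item[(A)] $F$ is twice continuously differentiable and $\|DF(x)\|\le L$ for all $x$. For every unit vector $v$, the Hessian of $v^TF$ has Frobenius norm at most $L$ everywhere.
\item[(B)] $m(0)\sim N(m_0,I)$.
\item[(C)] $w$ is continuous, and $w(t)/t^\nu$ has a finite positive limit as $t\downarrow0$ for some $\nu>0$.
\item[(D)] $|\partial_jF_i(x)|\le\delta$ for all $x$ and all $i\neq j$, where $0<\delta<1$.
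\item[(E)] For some $\beta\in(0,1]$, every arc $j\to i$ satisfies $|E\,\partial_jF_i(m(t))|\ge\beta\delta$ for $0\le t\le\beta$.
\item[(F)] $\kappa_\ell(i,j)\le\kappa$ for all $i\ne j$, where $\ell=\lceil2C_0\log(1/\delta)\rceil$ and $C_0$ is the constant of Theorem \ref{th:false}.
\end{enumerate}

Condition (A) imposes neither additivity nor stability. The constant $L$ is arbitrary, so any fixed horizon is covered after rescaling time. Condition (B) describes independent perturbations of the variables. Condition (C) holds for $w\propto t^3(1-t)^3$, which meets the boundary conditions of \cite{lian08}. Condition (D) defines the strength of a link, and (E) says that no link averages out. Condition (F) holds with $\kappa=1$ if the skeleton has girth greater than $2\ell$.

\begin{thm}\label{th:false}
(False edges are of second order) Assume (A)--(D). There is a constant $C_0$, depending only on $L$, such that for every real $\theta$ the eigenvalues of $Q_\theta$ lie in $[1/C_0,C_0]$, and
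\begin{equation*}
|A_{ij}(\theta)|\le C_0\{\kappa_\ell(i,j)\,\delta^2+e^{-\ell/C_0}\}
\end{equation*}
for all distinct nonadjacent $i,j$ and all integers $\ell\ge1$.
\end{thm}

\begin{thm}\label{th:skeleton}
(Recovery of the skeleton) Assume (A)--(F) and fix $\eta\in(0,1)$. There are $c,\delta_0>0$, depending only on $L,\beta,\kappa,w,\eta$, such that the following holds if $\delta\le\delta_0$.
\begin{itemize}
\item[(i)] If $i\ne j$ are nonadjacent, then $|A_{ij}(\theta)|\le c\delta$ for all $\theta\in[0,1]$. If $j\to i$, then $|A_{ij}(\theta)|\ge3c\delta$ for all $\theta\in[0,1]$ outside a set of measure at most $\eta$, which may depend on the arc.
\item[(ii)] Suppose also that the skeleton has degrees at most $d$ and that $\max_i|F_i(m_0)|\le L$. There are $n,\lambda,K$, depending on the constants above and on $\delta,d,\sigma$ but not on $p$, such that for $N\ge K\log p$, with probability at least $1-1/p$, the adjacent pairs are exactly the pairs $i\neq j$ with
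\begin{equation*}
\sup_{0\le\theta\le1}\max\{|\hat A_{ij}(\theta)|,|\hat A_{ji}(\theta)|\}>2c\delta .
\end{equation*}
\end{itemize}
\end{thm}

The constants in (i) depend on neither the dimension nor the degrees. By Fubini's theorem, a single fit with a uniformly chosen $\theta$ selects no nonadjacent pair and misses on average at most a fraction $\eta$ of the arcs. Under (B), a fit made only at the instant $t=0$ would have the right support by Stein's identity. The theorem concerns the fit used in practice, over a whole interval during which the state becomes dependent and non-Gaussian.

To decide whether directions are also recovered, and whether $A(\theta)$ is sparse, we need its actual limit. We find it for the following model.
\begin{enumerate}
\item[(G)] $F(x)=-x+J\phi(x)$ and $m_0=0$. The function $\phi$ acts coordinatewise and is fixed, odd and strictly increasing, with bounded continuous first and second derivatives. The network is any directed graph without loops whose in-degrees and out-degrees all equal $d$, where $\log p\le d\le p-1$. On arcs $j\to i$ we have $J_{ij}=\varepsilon_{ij}/\sqrt d$, and elsewhere $J_{ij}=0$. The $\varepsilon_{ij}$ are independent of each other and of $m(0)$, and are either all symmetric signs or all standard normal.
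\end{enumerate}
The slope of $\phi$ may be arbitrarily large. Under (G), covariances are conditional on $J$. We write $X\simeq Y$ if $p^{-1}\|X-Y\|_F^2\to0$ in probability as $p\to\infty$. On this scale $J$ has size one.

Let $\zeta_0,\zeta_1,\ldots$ be independent standard normal variables, and let $\mathcal H$ be the space of square integrable functions of them. Let $S$ be the isometry that maps some orthonormal basis of $\mathcal H$ to $\zeta_1,\zeta_2,\ldots$. The mean-field equation
\begin{equation}\label{eqn:mf}
x'=-x+S\phi(x),\qquad x(0)=\zeta_0,
\end{equation}
is a Lipschitz ODE in $\mathcal H$, and its solution is a centered Gaussian process. Put
\begin{equation*}
\alpha(t)=E\phi'(x(t))>0,\qquad\xi(t)=\phi(x(t))-\alpha(t)x(t),\qquad\Sigma(t,s)=E\,\xi(t)\xi(s).
\end{equation*}
Stein's identity gives $E\,\xi(t)\zeta_0=0$. Consider the forced linear system
\begin{equation}\label{eqn:equiv}
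z'=(-I+\alpha(t)J)z+J\boldsymbol\xi(t),
\end{equation}
where the $p$ pairs $(z_j(0),\boldsymbol\xi_j(\cdot))$ are independent copies of $(\zeta_0,\xi(\cdot))$, independent of $J$.

\begin{thm}\label{th:equiv}
(Linear equivalence) Assume (B), (C) and (G). For all fixed $s,t\in[0,1]$,
\begin{equation*}
\Cov(m(t),m(s))\simeq\Cov(z(t),z(s)),\qquad\Cov(m'(t),m(s))\simeq\Cov(z'(t),z(s)).
\end{equation*}
For every fixed real $\theta$, $A(\theta)\simeq A^z(\theta)$, where $A^z$ is defined by (\ref{eqn:minA}) with $z$ in place of $m$.
\end{thm}

This is a precise sense in which high dimension makes the system linear, and the drift of (\ref{eqn:equiv}) has exactly the right directed network. For instance, taking $s=0$ gives
\begin{equation}\label{eqn:iv}
\Cov(m'(t),m(0))\simeq(-I+\alpha(t)J)\Cov(m(t),m(0)),
\end{equation}
so the initial value is asymptotically a valid instrument at every time. Least squares does not find this drift, because the forcing is correlated with the current state.

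\begin{thm}\label{th:reverse}
(Reversed edges and failure of sparsity) Assume (B), (C) and (G) with sign couplings, and suppose that $\phi$ is not linear. For each real $\theta$ there are numbers $a_0,a,b,\rho$, depending only on $\phi,w,\theta$, such that
\begin{equation*}
A(\theta)=a_0I+aJ+bJ^T+R,
\end{equation*}
where $p^{-1}\|R\|_F^2\to\rho^2$ and $p^{-1}\tr(X^TR)\to0$ in probability for $X=I,J,J^T$. Moreover:
\begin{itemize}
\item[(i)] $\rho>0$ for every $\theta$.
\item[(ii)] $a\ne0$ and $b\ne0$ for all but finitely many $\theta\in[0,1]$.
\item[(iii)] If the largest number of common neighbors of two vertices in the skeleton is $o(d)$, then for every fixed $K$ the sum of the $Kpd$ largest squared entries of $R$ is $o_p(p)$.
\end{itemize}
\end{thm}

Under the condition in (iii), all but $o_p(pd)$ of the off-diagonal entries satisfy
\begin{equation*}
A_{ij}(\theta)=aJ_{ij}+bJ_{ji}+o(d^{-1/2}).
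\end{equation*}
Suppose that the network has no reciprocal arcs and that $\theta$ is not exceptional. Then a single thresholded fit recovers the skeleton up to a vanishing fraction of errors, and almost every arc is accompanied by a false reversed arc with relative size $b/a$. In addition, every matrix $B$ with at most $Kpd$ nonzero entries satisfies $p^{-1}\|A(\theta)-B\|_F^2\ge\rho^2-o_p(1)$. The sparsity of the network is thus not inherited by its best linear approximation, even approximately.

Finally we consider a single trajectory that is kept in motion by unobserved inputs,
\begin{equation}\label{eqn:forced}
m'=-m+G(m)+u(t).
\end{equation}
Here $G$ is continuously differentiable and defines the network. The $u_j$ are independent copies of a nonzero centered stationary Gaussian process with continuous paths and spectral density $s_u$. Put
\begin{equation*}
q=\int\frac{s_u(\omega)}{1+\omega^2}\,d\omega,\qquad c_u=\frac1q\int\frac{\omega^2s_u(\omega)}{(1+\omega^2)^2}\,d\omega>0 .
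\end{equation*}

\begin{thm}\label{th:single}
(One long trajectory) Let $w$ satisfy (C), let $G$ satisfy (D), and let $\|DG\|\le\gamma$ everywhere. There are $\gamma_0,C>0$, depending only on $s_u$, such that the following holds if $0<\gamma\le\gamma_0$. For any initial value, the minimizer in $A$ of
\begin{equation*}
\min_{v\in\mathbb R^p}\int_0^T\|m'(t)-Am(t)-v\|^2w(t/T)\,dt
\end{equation*}
converges almost surely as $T\to\infty$ to a nonrandom matrix $A^\infty$. Let $B$ be the stationary mean of $DG(m(t))$. For all $i\ne j$ and $\ell\ge1$,
\begin{equation*}
|A^\infty_{ij}-c_u(B_{ij}-B_{ji})|\le C\gamma\{\kappa_\ell(i,j)^{1/2}\delta+e^{-\ell/C}\}.
\end{equation*}
If $i$ and $j$ are nonadjacent, then also $|A^\infty_{ij}|\le C\{\kappa_\ell(i,j)\delta^2+e^{-\ell/C}\}$.
\end{thm}

To first order, the fit cannot distinguish ``$j$ activates $i$'' from ``$i$ represses $j$''. Some reciprocal pairs appear at any coupling strength. For every stationary solution with finite second moments, including a periodic orbit with uniform phase, $M=\Cov(m',m)$ is skew-symmetric (compare \cite{delsole00}). If $Q=\Cov(m,m)$ is invertible, $A=MQ^{-1}$ therefore satisfies
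\begin{equation*}
\sum_{i,j}A_{ij}A_{ji}=-\|Q^{-1/2}MQ^{-1/2}\|_F^2 .
\end{equation*}
So unless $A=0$, it contains a reciprocal pair with opposite signs.

\section{Examples}
\subsection{Strongly coupled sparse networks}
Consider the heterogeneous and nonadditive system
\begin{equation*}
F_i(x)=f_i(x_i)+\psi_i\Big(\sum_{j\ne i}J_{ij}\phi_j(x_j)\Big),
\end{equation*}
where $\|J\|$ is bounded and all the scalar functions have uniformly bounded continuous first and second derivatives. Each term in the Hessian of $v^TF$ is a diagonal matrix of Frobenius norm $O(\|v\|)$, multiplied by matrices of bounded operator norm. Hence (A) holds, and (D) holds with $\delta$ of order $\max|J_{ij}|$.

Suppose further that all the functions are odd, that $m_0=0$, and that the $\psi_i'$ and $\phi_j'$ are uniformly positive on compact sets. Their arguments then have mean zero and bounded variance. Chebyshev's inequality gives (E) whenever the nonzero couplings have comparable moduli.

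For a concrete network, include each arc independently with probability $d/p$, where $d=(\log p)^2$, and give it the coupling $\pm d^{-1/2}$ with a random sign. With probability tending to one, $\|J\|$ is bounded \cite{bandeira16}. A first moment count shows that, again with probability tending to one, no ball of radius $O(\log\log p)$ contains two cycles, so (F) holds with $\kappa=2$. Theorem \ref{th:skeleton}(i) then applies for large $p$, although $\sum_j|J_{ij}|$ diverges.

\subsection{A fork}
Let $m_1'=0$ and $m_2'=m_3'=\phi(m_1)$, with $m(0)\sim N(0,I_3)$. Put $\alpha=E\phi'(m_1)$, $v=\Var\phi(m_1)-\alpha^2$ and $\mu_k=\int t^kw_\theta(t)\,dt$. Regressing $\phi(m_1)$ on $m_1$ and $m_2+m_3$ gives
\begin{equation*}
A_{23}=\frac{\mu_1v}{1+2\mu_2v+2(\mu_2-\mu_1^2)\alpha^2},\qquad A_{21}=\alpha(1-2\mu_1A_{23}).
\end{equation*}
Multiplying a nonlinear $\phi$ by $\delta$ shows that the order $\delta^2$ in Theorem \ref{th:false} is attained.

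If instead $\phi$ is a tall smoothed step located far in the Gaussian tail, we can have $v=1$ with $\alpha$ arbitrarily small. The false edge between variables 2 and 3 then exceeds both true edges for every $\theta\in[0,1]$. Some restriction on the links is therefore needed in Theorem \ref{th:skeleton}, even for increasing regulation on a tree.

\section{Conclusions}
For networks with weak nondegenerate links and few short cycles, we have justified reading a fitted linear system as an undirected network, without a model for the nonlinearity. The same is not justified for directions. In the homogeneous model, any nonlinearity generically produces reversed edges that persist as the dimension grows. These errors belong to the target $A(\theta)$, so a more accurate estimator of that target cannot remove them. Equation (\ref{eqn:iv}) shows that a change of moment condition can.

The main restrictions are the weakness of individual links and the design of the experiment. Exact recovery in Theorem \ref{th:skeleton} uses a family of weight functions, and we have not ruled out that a true coefficient vanishes for one particular weight. Its constants come from a compactness argument and are not explicit. Theorems \ref{th:equiv} and \ref{th:reverse} hold in normalized Frobenius norm, so they control most entries and not all. For a single trajectory we need external inputs and a small total coupling. The case of one autonomous chaotic trajectory remains open.

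\section{Proofs}
The letter $C$ denotes constants that may change between appearances and never depend on $p$. We use the Gaussian covariance identity \cite{houdre98}. Let $X\sim N(m_0,I)$ and $\tilde X=m_0+U(X-m_0)+\sqrt{1-U^2}Z$, where $U$ is uniform on $[0,1]$, $Z\sim N(0,I)$, and $X,U,Z$ are independent. For continuously differentiable Lipschitz maps $f$ and $g$,
\begin{equation}\label{eqn:cov}
\Cov(f(X),g(X))=E[Df(X)Dg(\tilde X)^T].
\end{equation}
Let $\Phi(t)$ be the derivative of $m(t)$ with respect to $m(0)=X$, so that $\Phi'=DF(m)\Phi$ and $\Phi(0)=I$. Define $\tilde\Phi$ in the same way from $\tilde X$. Then
\begin{equation}\label{eqn:rep}
Q_\theta=E\int_0^1\Phi\tilde\Phi^Tw_\theta\,dt,\qquad M_\theta=E\int_0^1DF(m)\Phi\tilde\Phi^Tw_\theta\,dt .
\end{equation}
We extend these to the strip $|\mathrm{Im}\,\theta|<1$ by setting $w_\theta(t)=e^{-\theta t}w(t)/\int|e^{-\theta s}|w(s)\,ds$.

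\begin{lemma}\label{lem:eigen}
Under (A) and (B), the matrices $M_\theta$, $Q_\theta$ and $Q_\theta^{-1}$ are bounded on the strip by a constant depending only on $L$, and $A(\theta)=M_\theta Q_\theta^{-1}$ is analytic there.
\end{lemma}
\begin{proof}
The bounds on $M_\theta$ and $Q_\theta$ follow from (\ref{eqn:rep}), since $\|\Phi(t)\|\le e^{Lt}$ and $\int|w_\theta|=1$. For a real unit vector $v$, regard $f=v^Tm(t)$ as a function of $m(0)$. Then $e^{-L}\le\|\nabla f\|\le e^L$. Its Hessian is $\int_0^t\Phi(s)^TH(s)\Phi(s)\,ds$, where $H(s)$ is the Hessian at $m(s)$ of $y^TF$ with the fixed vector $y=(\Phi(t)\Phi(s)^{-1})^Tv$. Since $\|y\|\le e^{L(t-s)}$, we get $\|\nabla^2f\|_F\le Le^{2L}$.

Let $v_k$ be the variance of the Hermite component of $f$ of degree $k\ge1$. We have $E\|\nabla f\|^2=\sum kv_k$ and $E\|\nabla^2f\|_F^2=\sum k(k-1)v_k$. By the Cauchy--Schwarz inequality,
\begin{equation*}
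\Var f=\sum v_k\ge\frac{(\sum kv_k)^2}{\sum k^2v_k}\ge\frac{e^{-4L}}{e^{2L}+L^2e^{4L}}=:c_L .
\end{equation*}
As $\mathrm{Re}\,w_\theta\ge|w_\theta|\cos1$, the Hermitian part of $Q_\theta$ is at least $(c_L\cos1)I$. This bounds the inverse. The normalizing constant of $w_\theta$ cancels in $M_\theta Q_\theta^{-1}$, which gives analyticity.
\end{proof}

The next lemma preserves the cancellations between couplings of different signs. Bounding the Jacobian by its entrywise absolute value would lose them.

\begin{lemma}\label{lem:conj}
Fix $i\ne j$, $\ell\ge1$, $\delta>0$ and $\epsilon\in(0,1]$. Let $r=1$ if $i$ and $j$ are adjacent and $r=2$ otherwise. There is a positive diagonal matrix $W$ with
\begin{equation}\label{eqn:ratio}
W_{jj}/W_{ii}\le C\{(\kappa_\ell(i,j)^{1/2}\delta)^r+e^{-\ell/C}\},\qquad C=C(L,\epsilon),
\end{equation}
and with the following property. If a complex matrix $X$ has $\|X\|\le L$, and its off-diagonal entries are supported on the skeleton and bounded by $\delta$, then $\|WXW^{-1}-X\|\le\epsilon$. Moreover $W_{jj}\le W_{ii}$, so (\ref{eqn:ratio}) also holds with $r=1$ for every pair.
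\end{lemma}
\begin{proof}
Write $\kappa=\kappa_\ell(i,j)$, and define $\tau>0$ by $2(e^\tau-1)(L+1)=\epsilon/2$. Call an edge special if it is the first or last edge of one of the $\kappa$ paths. If $\kappa\ge1$, let $K$ be the largest integer with $4\sqrt\kappa\,\delta e^{\tau K}\le\epsilon$. If $K<1$, then $\sqrt\kappa\,\delta$ is bounded below and $W=I$ suffices. If $\kappa=0$, take $K=\ell$.

Give the special edges length $K$ and all other edges length one. Let $h(k)$ be the minimum of $\ell$ and the distance from $j$ to $k$, and put $W_{kk}=e^{\tau h(k)}$. A self-avoiding path from $j$ to $i$ has either more than $\ell$ edges or at least $r$ special edges. Hence $h(i)\ge\min(rK,\ell)$, which proves (\ref{eqn:ratio}).

Write $X=X_1+X_0$, where $X_1$ consists of the at most $4\kappa$ entries on special edges. Then $\|X_1\|_F\le2\sqrt\kappa\,\delta\le1$ and
\begin{equation*}
\|WX_1W^{-1}-X_1\|_F\le2\sqrt\kappa\,\delta e^{\tau K}\le\epsilon/2 .
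\end{equation*}
The matrix $X_0$ has norm at most $L+1$ and is block tridiagonal with respect to the level sets of $h$. Each of its two off-diagonal bands has norm at most $\|X_0\|$, and conjugation multiplies them by $e^{\tau}$ and $e^{-\tau}$. So $\|WX_0W^{-1}-X_0\|\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:false}]
The eigenvalue bound is contained in Lemma \ref{lem:eigen}. Lemma \ref{lem:conj} applies with one $W$ to $DF(x)$ and $DF(x)^T$ for every $x$. By Gronwall's inequality, conjugation by $W$ changes $\Phi(t)$ and $\tilde\Phi(t)^T$ by at most $\epsilon e^{L+1}$ in norm. By (\ref{eqn:rep}), it changes $M_\theta$ and $Q_\theta$ by at most $C\epsilon$. Choose $\epsilon=\epsilon(L)$ so small that Lemma \ref{lem:eigen} gives $\|WQ_\theta^{-1}W^{-1}\|\le C$. Then $\|WA(\theta)W^{-1}\|\le C$, and so
\begin{equation}\label{eqn:entry}
|A_{ij}(\theta)|\le CW_{jj}/W_{ii}\qquad\mbox{on the whole strip.}
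\end{equation}
The result follows from (\ref{eqn:ratio}). We take $C_0$ at least as large as the constant there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:skeleton}]
(i) Fix an arc $j\to i$ and take $W$ as above. By (F), $e^{-\ell/C_0}\le\delta^2$ and $W_{jj}/W_{ii}\le C\delta$. By (\ref{eqn:entry}), the analytic function $f=A_{ij}/\delta$ is bounded on the strip by a constant $C_1(L,\kappa)$.

For real $\theta$, let $\mu_1=\int tw_\theta\,dt$ and $B_\theta=\int E\,DF(m(t))w_\theta\,dt$. The conjugates of $\Phi(t)$ and $\tilde\Phi(t)^T$ are within $Ct$ of $I$. Hence $\|W(M_\theta-B_\theta Q_\theta)W^{-1}\|\le C\mu_1$, and
\begin{equation*}
|A_{ij}(\theta)-(B_\theta)_{ij}|\le C\mu_1\delta .
\end{equation*}
As $\theta\to\infty$, the density $w_\theta$ concentrates at zero. The continuous function $E\,\partial_jF_i(m(t))$ has constant sign on $[0,\beta]$ by (E), and is bounded by $\delta$. So $|f(\theta_0)|\ge\beta/2$ for some $\theta_0=\theta_0(L,\beta,\kappa,w)$.

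We claim that there is $c>0$ such that every analytic $f$ on the strip with $|f|\le C_1$ and $|f(\theta_0)|\ge\beta/2$ satisfies $|f|\ge3c$ on $[0,1]$, outside a set of measure at most $\eta$. Otherwise there are such functions $f_k$ with $|f_k|<1/k$ on sets of measure greater than $\eta$. By Montel's theorem a subsequence converges locally uniformly. The limit is nonzero at $\theta_0$ and vanishes on a set of positive measure, which is impossible. This proves the assertion about arcs. For nonadjacent pairs Theorem \ref{th:false} gives the bound $C_0(\kappa+1)\delta^2$, so we take $\delta_0=c/(C_0(\kappa+1))$.

(ii) Constants may now depend on $d,\delta,\sigma$. We have $\max_iE\,m_i'(0)^2\le C$. Since $m''=DF(m)m'$ and each row of $DF$ has at most $d+1$ nonzero entries, Gronwall's inequality bounds $\max_iE\,m_i'(t)^2$ and $\max_iE\,m_i''(t)^2$ on $[0,1]$. For $k\ne l$, $\hat C_{k,l}$ is unbiased for $\Cov(m(t_k),m(t_l))$. The entrywise biases of (\ref{eqn:raw}) therefore tend to zero as $n\to\infty$, uniformly in $p$ and $\theta\in[0,1]$. Given $\lambda$, choose $n$ so that they are at most $\lambda/2$.

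Each observation is a Lipschitz function of Gaussian variables, and so is uniformly sub-Gaussian after centering. Apply Bernstein's inequality to the at most $2np^2$ sample covariances used. For a suitable $K$ and $N\ge K\log p$, with probability at least $1-1/p$ all entries of (\ref{eqn:raw}) are within $\lambda$ of their targets, for all $\theta\in[0,1]$. After thresholding, an entry with target $y$ has error at most $3\min(\lambda,|y|)$.

Expand $\Phi$ and $\tilde\Phi$ in (\ref{eqn:rep}) as series of iterated integrals. An entry at graph distance $k$ receives only terms with at least $k$ Jacobian factors, so its modulus is at most $C^{k+1}/k!$. Every absolute row or column sum of $\hat M_\theta-M_\theta$ and $\hat Q_\theta-Q_\theta$ is thus at most
\begin{equation*}
3\sum_{k\ge0}d^k\min(\lambda,C^{k+1}/k!),
\end{equation*}
which tends to zero with $\lambda$. By Lemma \ref{lem:eigen}, a small fixed $\lambda$ gives $\|\hat A(\theta)-A(\theta)\|\le c\delta/2$ for all $\theta\in[0,1]$. Now use (i).
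\end{proof}

We turn to model (G), and write $E_J$ for expectation over $J$. By \cite{bandeira16}, a $p\times p$ matrix with independent Gaussian or sign entries of standard deviations $b_{ij}$ has expected norm at most $C(b+\max b_{ij}\sqrt{\log p})$, where $b$ is the largest Euclidean norm of a row or column of $(b_{ij})$. Also $\|J\|$ is a convex $d^{-1/2}$-Lipschitz function of the $\varepsilon_{ij}$, and hence concentrates. So for an absolute constant $L_0\ge2$, the event $\mathcal E=\{\|J\|\le L_0\}$ has probability tending to one. Condition (A) holds on $\mathcal E$.

We first study a polynomial Euler scheme. Fix an integer $K\ge2$, and put $h=1/K$, $x^0=\zeta_0$ and $y^0=m(0)$. Given the centered Gaussian variable $x^k$, let $P_k$ be a partial sum of the Hermite expansion of $\phi$ for the law of $x^k$, of degree at least one and with $E(P_k-\phi)^2(x^k)\le h^2$. Set
\begin{equation*}
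x^{k+1}=(1-h)x^k+hSP_k(x^k),\qquad y^{k+1}=(1-h)y^k+hJP_k(y^k).
\end{equation*}
Let $\alpha_k=E\phi'(x^k)$ and $\Xi_k(y)=P_k(y)-\alpha_ky$. These polynomials are odd, and $E\,\Xi_k'(x^k)=0$. For a polynomial $f$ in $K+1$ variables, write $f_i=f(y_i^0,\ldots,y_i^K)$ and $f_*=f(x^0,\ldots,x^K)$.

\begin{lemma}\label{lem:tree}
As $d\to\infty$, uniformly in the graph and in $i$:
\begin{itemize}
\item[(a)] $E_JEf_i\to Ef_*$ for every polynomial $f$.
\item[(b)] If $f$ and $g$ are among $y^0,\Xi_0(y^0),\ldots,\Xi_K(y^K)$, then
\begin{equation*}
E_J\sum_j\{\Cov(f_i,g_j)-1_{i=j}\Cov(f_*,g_*)\}^2\to0 .
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
We first show that, for arbitrary polynomials $f$ and $g$, the quantities
\begin{equation}\label{eqn:univ}
E_JEf_i\qquad\mbox{and}\qquad E_J\sum_j\Cov(f_i,g_j)^2
\end{equation}
have finite limits that depend on neither the graph, which may be infinite, nor the choice of coupling law.

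By induction, $f_i$ is a finite linear combination of tree sums, with coefficients independent of the graph. In a tree sum, a fixed rooted tree with arcs directed toward the root is mapped into the network in all possible ways, with the root sent to $i$. Each arc contributes its coupling and each vertex a fixed power of its initial value. The second quantity in (\ref{eqn:univ}) involves four trees, two rooted at $i$ and two at $j$. Group the maps according to which vertices coincide. The factor coming from the initial values depends only on this pattern, and a covariance vanishes unless its two trees meet. So only connected images contribute.

Let an image have $v$ vertices and $e$ arcs, counted with multiplicity. It has at most $d^{v-1}$ embeddings rooted at $i$. The expected product of its couplings is $O(d^{-e/2})$, and is zero if some arc occurs only once. For the remaining patterns $e\ge2(v-1)$, and those with strict inequality contribute $O(d^{-1/2})$. In the case of equality the image is a tree with every arc doubled. The expected product is then $d^{-(v-1)}$, and there are at least $(d-v)^{v-1}$ embeddings. This proves the claim.

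Odd polynomials have conditional mean zero, so the expression in (b) is a linear combination of a constant and quantities of the form (\ref{eqn:univ}). It therefore suffices to prove (a) and (b) with sign couplings on the infinite directed tree with in-degrees and out-degrees $d$. On this tree we can change the signs of the variables so that all couplings become $+d^{-1/2}$. This preserves the law of the sequence $(y_i^k)_k$ at each vertex, and preserves squared covariances of odd or even polynomials.

The sequence at $i$ depends only on the initial values at $i$ and its ancestors. The sequences at the $d$ parents of $i$ are independent, identically distributed and symmetric, and they are independent of $y_i^0$. Induction on $k$ and the moment form of the central limit theorem give (a). This also settles the term $j=i$ in (b).

Say that $j$ lies behind the parent $l$ of $i$ if the path from $i$ to $j$ starts with $l$. If neither of two distinct vertices lies behind a parent of the other, their sequences depend on disjoint sets of initial values and are independent. Suppose then that $j$ lies behind $l$. The variable $y_i^0$ is independent of $g_j$, so only $f=\Xi_k(y^k)$ matters. Write
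\begin{equation*}
y_i^k=y^-+d^{-1/2}\psi_l,\qquad\psi_l=h\sum_{r<k}(1-h)^{k-1-r}P_r(y_l^r).
\end{equation*}
Here $y^-$ is independent of $(\psi_l,g_j)$, and its moments converge to those of $x^k$. Taylor's formula gives the finite sum
\begin{equation*}
\Cov(f_i,g_j)=\sum_{n\ge1}\frac{d^{-n/2}}{n!}\,E\,\Xi_k^{(n)}(y^-)\,\Cov(\psi_l^n,g_j).
\end{equation*}
Each covariance on the right is multiplied by $o(d^{-1/2})$. For $n=1$ this is because $E\,\Xi_k'(x^k)=0$. By the first part of the proof, $\sum_j\Cov(\psi_l^n,g_j)^2$ is bounded. Summing over $j$ and over the $d$ parents therefore gives $o(1)$.

It remains to sum over those $j$ for which $i$ lies behind a parent of $j$. The tree is the Cayley graph of a free group, and the covariance depends only on $i^{-1}j$. The sum over $j$ with $i$ fixed thus equals the sum over $i$ with $j$ fixed. This is the previous case with $f$ and $g$ exchanged.
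\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
Let $\chi(t)=\phi(m(t))-\alpha(t)m(t)$. We have exactly
\begin{equation}\label{eqn:exact}
m'=(-I+\alpha(t)J)m+J\chi(t).
\end{equation}
Let $\Delta$ be either $\Cov(\chi(t),\chi(s))-\Sigma(t,s)I$ or $\Cov(\chi(t),m(0))$. We show that
\begin{equation}\label{eqn:white}
E_J\,1_{\mathcal E}\,p^{-1}\|\Delta\|_F^2\to0 .
\end{equation}

For random vectors put $[Y]^2=E_J1_{\mathcal E}\,p^{-1}E\|Y\|^2$. By Lemma \ref{lem:tree}(a), $y_i^k$ converges to $x^k$ in distribution and in all moments, uniformly in $i$. Hence $\limsup_p[(P_k-\phi)(y^k)]\le h$. On $\mathcal E$ the field $F$ is uniformly Lipschitz and $F(0)=0$. The usual error bound for a perturbed Euler scheme gives, for $|t-kh|\le h$,
\begin{equation*}
\limsup_p\,[y^k-m(t)]\le Ch,\qquad\|x^k-x(t)\|_{\mathcal H}\le Ch,
\end{equation*}
with $C$ independent of $h$. It follows that $|\alpha_k-\alpha(t)|\le Ch$ and
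\begin{equation*}
\limsup_p\,[\Xi_k(y^k)-\chi(t)]\le Ch,\qquad\|\Xi_k(x^k)-\xi(t)\|_{\mathcal H}\le Ch .
\end{equation*}
The nuclear norm satisfies $\|\Cov(Y,Y')\|_*^2\le E\|Y\|^2E\|Y'\|^2$ and $\|X\|_*\le\sqrt p\,\|X\|_F$. Lemma \ref{lem:tree}(b) therefore gives $\limsup_pE_J1_{\mathcal E}\,p^{-1}\|\Delta\|_*\le Ch$, and $h$ is arbitrarily small. By (\ref{eqn:cov}), $\|\Delta\|\le C$ on $\mathcal E$. Since $\|\Delta\|_F^2\le\|\Delta\|\,\|\Delta\|_*$, we obtain (\ref{eqn:white}).

Equations (\ref{eqn:equiv}) and (\ref{eqn:exact}) have the same propagator, which is bounded on $\mathcal E$. Variation of constants expresses the covariances of $(m,m')$ and of $(z,z')$ as the same integrals of the covariances of $(m(0),\chi)$ and of $(z(0),\boldsymbol\xi)$. Bounded convergence and (\ref{eqn:white}) give the two displayed assertions, together with their integrated versions for $M_\theta$ and $Q_\theta$. Both Gram matrices have bounded inverses on $\mathcal E$. For $m$ this is Lemma \ref{lem:eigen}. For $z$ it holds because $z(0)$ is uncorrelated with $\boldsymbol\xi$ and the propagator has a bounded inverse. Hence $A(\theta)\simeq A^z(\theta)$.
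\end{proof}

To evaluate $A^z$ we use the standard model of a circular operator \cite{voiculescu92}. Consider a Hilbert space with an orthonormal basis $e_\pi$ indexed by the finite words $\pi$ in the letters $1,2$, and write $e$ for the vector of the empty word. Define
\begin{equation*}
Ve_\pi=e_{1\pi}+1_{\pi=2\pi'}\,e_{\pi'},\qquad V^*e_\pi=e_{2\pi}+1_{\pi=1\pi'}\,e_{\pi'} .
\end{equation*}
Then $\|V\|\le2$. Put $J_1=J$ and $J_2=J^T$. For a word of length $r\ge1$, let $\Pi_\pi$ be the matrix with entries
\begin{equation*}
(\Pi_\pi)_{ij}=\sum(J_{\pi_1})_{i_0i_1}\cdots(J_{\pi_r})_{i_{r-1}i_r},
\end{equation*}
where the sum is over distinct indices with $i_0=i$ and $i_r=j$. For the empty word let $\Pi_\emptyset=I$.

\begin{lemma}\label{lem:path}
Assume (G) with sign couplings. For every real noncommutative polynomial $f$,
\begin{equation*}
f(J,J^T)\simeq\sum_\pi\langle f(V,V^*)e,e_\pi\rangle\,\Pi_\pi,
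\end{equation*}
and $p^{-1}\|f(J,J^T)\|_F^2\to\|f(V,V^*)e\|^2$ in probability. Under the condition of Theorem \ref{th:reverse}(iii), $\sum_{i,j}(\Pi_\pi)_{ij}^4=o_p(p/d)$ for every word of length at least two.
\end{lemma}
\begin{proof}
Let $\pi$ have length $r$, and expand $(J\Pi_\pi)_{ij}$ as a sum over walks $i,i_0,\ldots,i_r=j$. The walks in which $i$ is not repeated give $\Pi_{1\pi}$. If $\pi=2\pi'$, the walks with $i_1=i$ use their first arc twice. They give each term of $\Pi_{\pi'}$ with a factor $1+O(1/d)$.

All other walks have $r+1$ distinct arcs and $r+1$ vertices. There are $O(pd^r)$ of them, and each has squared weight $d^{-r-1}$. Two such weights are uncorrelated unless the sets of arcs agree, and only boundedly many walks share a set of arcs. So $J\Pi_\pi-\Pi_{1\pi}-1_{\pi=2\pi'}\Pi_{\pi'}$ has expected squared Frobenius norm $O(p/d)$. The same argument applies to $J^T$. Since $\|J\|\le L_0$ on $\mathcal E$, induction gives the first assertion.

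Every $\Pi_\pi$ with $\pi\ne\emptyset$ has zero diagonal, so $p^{-1}\tr f(J,J^T)\to\langle f(V,V^*)e,e\rangle$. Applying this to $f^*f$ gives the second assertion.

Finally, $E_J(\Pi_\pi)_{ij}^2$ is $d^{-r}$ times the number of contributing paths. Its sum over $j$ is at most one. For $r\ge2$ it is uniformly $o(1/d)$, because $i_{r-1}$ is a common neighbor of $i_{r-2}$ and $j$. Bonami's inequality states that $EY^4\le9^r(EY^2)^2$ for a polynomial $Y$ of degree $r$ in independent signs \cite{odonnell14}. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reverse}]
Put $\tau(t)=\int_0^t\alpha$. Define $X_0(t)=e^{-t}\zeta_0$ and, for $k\ge1$,
\begin{equation}\label{eqn:X}
X_k(t)=e^{-t}\frac{\tau(t)^k}{k!}\zeta_0+\int_0^te^{s-t}\frac{(\tau(t)-\tau(s))^{k-1}}{(k-1)!}\,\xi(s)\,ds .
\end{equation}
With $X_{-1}=0$ we have $X_k'=-X_k+\alpha X_{k-1}+1_{k=1}\xi$ and $\|X_k(t)\|_{\mathcal H}\le(Ct)^k/k!$. Write $(Y,Z)=\int E[Y(t)Z(t)]w_\theta(t)\,dt$ and $q_{kl}=(X_k,X_l)$. For an operator $U$, let
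\begin{equation*}
\mathcal Q(U)=\sum_{k,l}q_{kl}U^kU^{*l},\qquad\mathcal M(U)=\sum_{k,l}(X_k',X_l)U^kU^{*l},\qquad\mathcal A=\mathcal M\mathcal Q^{-1}.
\end{equation*}
Expanding the solution of (\ref{eqn:equiv}) in powers of $J$ shows that $A^z(\theta)=\mathcal A(J)$.

The two terms in (\ref{eqn:X}) are uncorrelated. Hence $\mathcal Q(U)\ge\int e^{-2t}e^{\tau U}e^{\tau U^*}w_\theta\,dt\ge C^{-1}I$ when $\|U\|\le L_0$. By the Neumann series, $\mathcal A$ is a limit of polynomials in $U$ and $U^*$, uniformly over $\|U\|\le L_0$. The convergence of norms in Lemma \ref{lem:path} extends to all such limits, and by polarization to inner products. So the stated decomposition holds with
\begin{equation}\label{eqn:ab}
\mathcal A(V)e=a_0e+ae_1+be_2+e^\perp,\qquad e^\perp\perp e,e_1,e_2,\qquad\rho=\|e^\perp\| .
\end{equation}

(i) Suppose that $\rho=0$. Then $\mathcal M(J)\simeq(a_0I+aJ+bJ^T)\mathcal Q(J)$, and hence
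\begin{equation}\label{eqn:rho0}
\mathcal M(V)e=(a_0I+aV+bV^*)\mathcal Q(V)e .
\end{equation}
From the definition of $V$,
\begin{equation}\label{eqn:words}
V^kV^{*l}e=\sum_{r=0}^{\min(k,l)}e_{1^{k-r}2^{l-r}} .
\end{equation}
The coordinate of (\ref{eqn:rho0}) at the word $212$ therefore reads $0=b\sum_{r\ge1}q_{rr}$. Since $q_{11}>0$, we get $b=0$. By (\ref{eqn:words}), the coordinate of $\sum g_{kl}V^kV^{*l}e$ at the word $1^k2^l$ is $\sum_{r\ge0}g_{k+r,l+r}$, and these sums determine the $g_{kl}$. So (\ref{eqn:rho0}) implies
\begin{equation*}
(X_k'-a_0X_k-aX_{k-1},X_l)=0\qquad\mbox{for all }k,l\ge0 .
\end{equation*}
Taking $k=l=0$ gives $a_0=-1$. Taking $k=n+1\ge2$ and $l=0$ gives $((\alpha-a)X_0,X_n)=0$ for all $n\ge1$. Taking $k=1$ and $l=n$ then gives $(\xi,X_n)=0$ for all $n\ge1$. By (\ref{eqn:X}), this says that
\begin{equation*}
\int_0^1w_\theta(t)\int_0^te^{s-t}f(\tau(t)-\tau(s))\,\Sigma(t,s)\,ds\,dt=0
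\end{equation*}
for every polynomial $f$, and hence for every continuous $f$. Take $f(y)=ne^{-ny}$ and let $n\to\infty$. Since $\alpha$ is continuous and positive, we obtain $\int w_\theta(t)\Sigma(t,t)/\alpha(t)\,dt=0$. Thus $\xi(t)=0$ for some $t$. As $x(t)$ is a nondegenerate Gaussian variable, $\phi$ is linear, a contradiction.

(ii) As in Lemma \ref{lem:eigen}, $a$ and $b$ are analytic in $\theta$ on the strip. It suffices to show that neither vanishes identically, so we let $\theta\to\infty$. By (C),
\begin{equation*}
\mu_k=\int t^kw_\theta\,dt\sim(\nu+1)\cdots(\nu+k)\,\theta^{-k}.
\end{equation*}
Write $\mathcal M(V)=-\mathcal Q(V)+V\mathcal N(V)$, where $\mathcal N$ has the coefficients $n_{kl}=(\alpha X_k+1_{k=0}\xi,X_l)$. Put $\alpha_*=\alpha(0)$ and $\Sigma_*=\Sigma(0,0)$, which are both positive. Then $\mathcal Q(V)\to I$ and $\mathcal N(V)\to\alpha_*I$, so $a\to\alpha_*$.

Since $V^*e_2=e_{22}$, we have $b=\langle\mathcal N(V)\mathcal Q(V)^{-1}e,e_{22}\rangle$. In $\mathcal N$ and $\mathcal Q$, the terms of degree $r\le2$ are $O(\theta^{-r})$, and the others sum to $O(\theta^{-3})$. Among monomials of degree at most two, only $V^{*2}$ sends $e$ to a vector with a component along $e_{22}$. Up to $O(\theta^{-3})$, then, $b$ is the coefficient of $y^2$ in $\sum_ln_{0l}y^l/\sum_lq_{0l}y^l$. By (\ref{eqn:X}), for $l\le2$,
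\begin{equation*}
q_{0l}=\frac{\alpha_*^l\mu_l}{l!}+o(\theta^{-l}),\qquad n_{0l}-\alpha_*q_{0l}=1_{l\ge1}\frac{\Sigma_*\alpha_*^{l-1}\mu_l}{l!}+o(\theta^{-l}).
\end{equation*}
Consequently
\begin{equation*}
b=\alpha_*\Sigma_*(\mu_2/2-\mu_1^2)+o(\theta^{-2})\sim-\frac{\nu(\nu+1)}{2}\,\alpha_*\Sigma_*\,\theta^{-2}.
\end{equation*}

(iii) Fix $\epsilon>0$. By (\ref{eqn:ab}), $\mathcal A(U)-a_0I-aU-bU^*$ is uniformly within $\epsilon$ of a polynomial $f$ for which $f(V,V^*)e$ is orthogonal to $e,e_1,e_2$. By Lemma \ref{lem:path}, $R$ is within $(\epsilon+o_p(1))\sqrt p$ in Frobenius norm of a fixed finite combination $\tilde R$ of matrices $\Pi_\pi$ with words of length at least two. Any $Kpd$ squared entries of $\tilde R$ sum to at most $(Kpd\sum\tilde R_{ij}^4)^{1/2}=o_p(p)$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
For $\gamma<1$, solutions of (\ref{eqn:forced}) approach each other at the rate $e^{-(1-\gamma)t}$. Letting the starting time tend to $-\infty$ gives a stationary solution with finite second moments. It is ergodic, because it is a shift-equivariant function of a Gaussian process with a spectral density. Apply the ergodic theorem, approximating $w$ uniformly by step functions. The centered time averages converge almost surely to the stationary matrices $M=\Cov(m',m)$ and $Q=\Cov(m,m)$. We show below that $Q$ is invertible, so $A^\infty=MQ^{-1}$.

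Let $r$ be the covariance function of $u_1$. For complex $y$, let $\Phi_y(t,s)$ be the propagator of $-I+y\,DG(m(t))$, where the stationary solution $m$ is held fixed as $y$ varies. Define $\tilde\Phi_y$ from the correlated copy $\tilde u$ of $u$, constructed as in (\ref{eqn:cov}). Put
\begin{align*}
H(y)&=\int_{-\infty}^0\int_{-\infty}^0r(s-s')\,\Phi_y(0,s)\tilde\Phi_y(0,s')^T\,ds\,ds',\qquad Q(y)=EH(y),\\
M(y)&=E\Big[(-I+y\,DG(m(0)))H(y)+\int_{-\infty}^0r(s')\tilde\Phi_y(0,s')^T\,ds'\Big].
\end{align*}
A perturbation $v$ of $u$ changes $m(t)$ to first order by $\int_{-\infty}^t\Phi_1(t,s)v(s)\,ds$. The identity (\ref{eqn:cov}) holds for functionals of a Gaussian process, with Malliavin derivatives in place of Jacobians \cite[Section 2.9]{nourdin12}. It gives $Q=Q(1)$ and $M=M(1)$.

For $y=0$ these are the covariances of the uncoupled system, so $Q(0)=qI$ and $M(0)=0$. The derivative of $M(y)$ at zero is linear in the matrices $DG(m(s))$ and $DG(\tilde m(s))$, all of which have mean $B$. It is therefore the same as for the linear system with drift $-I+yB$. The spectral representation of that system gives
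\begin{equation*}
\frac{dM}{dy}(0)=\int\frac{\mathrm i\omega}{1+\omega^2}\Big(\frac{B}{1+\mathrm i\omega}+\frac{B^T}{1-\mathrm i\omega}\Big)s_u(\omega)\,d\omega=qc_u(B-B^T).
\end{equation*}

Let $0<\gamma_1\le1/4$ and $|y|\le\gamma_1/\gamma$. The matrices $y\,DG$ have norm at most $\gamma_1$ and off-diagonal entries bounded by $\gamma_1\delta/\gamma$. Apply Lemma \ref{lem:conj} with this entry bound, $L=1$ and $\epsilon=\gamma_1$. The conjugates of $\Phi_y(0,s)$ and $\tilde\Phi_y(0,s)^T$ are then within $e^s(e^{2\gamma_1|s|}-1)$ of $e^sI$. Fix $\gamma_1$, depending only on $s_u$, so small that $\|WQ(y)W^{-1}-qI\|\le q/2$. The $(i,j)$ entry of $M(y)Q(y)^{-1}$ is then analytic on the disk $|y|\le\gamma_1/\gamma$, and it is bounded there by
\begin{equation*}
C\{\kappa_\ell(i,j)^{1/2}\gamma_1\delta/\gamma+e^{-\ell/C}\}.
\end{equation*}
Its Taylor series starts with $yc_u(B_{ij}-B_{ji})$. For $\gamma\le\gamma_0=\gamma_1/2$, Cauchy's estimates bound the rest of the series at $y=1$ by $2(\gamma/\gamma_1)^2$ times the last display. This proves the first inequality. For the second, take $y=1$ and apply Lemma \ref{lem:conj} in the same way, with the entry bound $\delta$ and the exponent $2$.
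\end{proof}

\end{document}
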